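\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\din}{d^{\mathrm{in}}}

\begin{document}

\title{The Price of Priority in\\ Successive Global Omniscience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{successive global omniscience} (SGO), $n$ users hold parts of a file of $k$ packets, and $\ell$ nested groups of users must recover the file, one group after another, by broadcasting. We determine how close a single schedule can come, in the worst case, to being optimal for all the groups at once. Coding is over a field with more than $n$ elements. If packets may be split, every group can be served within $4/3$ times the sum-rate that it would need on its own, for any $\ell$. If the users hold uncoded packets, every group can keep half of its own optimal coding gain, i.e., its saving over $k$ transmissions. This needs two chunks per packet, or no splitting if the half is rounded down. Both constants are best possible for every $\ell\geq 2$. If the users hold linear combinations of packets, the best possible fraction of the gain is $1/\ell$. The result for uncoded packets rests on a rooted hypergraph version of the strong orientation theorem of Nash-Williams: one can choose a single tail for each hyperedge so that every vertex keeps half of its connectivity from the root, rounded down. This strengthens a theorem of Kir\'aly and Lau, in which all terminals have the same requirement.
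\end{abstract}

\section{Introduction}
In \emph{cooperative data exchange} (CDE) \cite{RSS}, each of $n$ users holds some of $k$ packets, and the users broadcast over a lossless channel until they are \emph{omniscient}, i.e., until they know all packets. More generally, only a group $A$ may need the packets, with the other users acting as helpers. Let $R(A)$ be the minimum sum-rate for this task. The \emph{coding gain} $G(A)=k-R(A)$ is the saving over sending the whole file, and it equals the secret-key capacity of $A$ \cite{CN}. The problem for a single group can be solved in polynomial time \cite{CW,MPRGR}, also in the presence of helpers if packets may be split \cite{helpers}.

Several works treat users with different priorities. In successive \emph{local} omniscience, a sub-group first exchanges the packets of its own members \cite{SO,DSR,LG}. In CDE with priority classes \cite{HYS}, a sub-group first recovers the entire file. Heidarzadeh and Sprintson \cite{HS} extended the latter problem to nested groups $N_1\subsetneq\dots\subsetneq N_\ell$ under the name \emph{successive global omniscience} (SGO). They gave a linear program that minimizes the sum-rates of the $\ell$ rounds lexicographically. For two groups and randomly distributed packets, they also evaluated the excess rate of SGO over CDE.

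These results do not tell how much the priorities can cost. Transmissions that are ideal for $N_1$ may be useless to the other users, and such losses could accumulate over the rounds. In this work, we ask how well one schedule can approximate all of $R(N_1),\dots,R(N_\ell)$, or all of $G(N_1),\dots,G(N_\ell)$, for an arbitrary instance. The first measure is the relevant one when the users miss few packets, and the second when they miss most of them.

The second question leads to hypergraph orientations, whose relation to omniscience and key agreement is known from the work of Chan \cite{Chan}. Nash-Williams \cite{NW} proved that every graph has an orientation that keeps half of the edge-connectivity, rounded down, between every ordered pair of vertices. This fails for hypergraphs with one tail per hyperedge, and deciding whether such an orientation exists is NP-complete \cite{HoSz}. Kir\'aly and Lau \cite{KL} proved a rooted statement with a uniform requirement: if every terminal is $2c$-hyperedge-connected to a root, then some orientation has $c$ hyperedge-disjoint paths from the root to each terminal. B\'erczi, Chandrasekaran, Kir\'aly and Kulkarni \cite{BCKK} gave another proof by splitting-off. That theorem handles one group at a time, whereas SGO needs one orientation for all levels of connectivity.

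\subsection{Our Contributions}
We determine the worst-case loss exactly under both measures. For the sum-rate, with packet splitting, the factor is $4/3$ for every $\ell\geq2$ (Theorem~\ref{thm:rate}). For the coding gain, the fraction that can be kept is $1/\ell$ with linearly coded side information (Theorem~\ref{thm:coded}), but it is $1/2$ with uncoded side information, however large $\ell$ is (Theorem~\ref{thm:gain}). In the uncoded case, the same sequence of broadcasts works for all groups that contain a given user. By comparison, the lexicographic solution can nearly double the sum-rate of a group, and can lose almost all of its gain (Theorem~\ref{thm:lex}).

Our main combinatorial result is that every hypergraph has an orientation in which each vertex keeps half of \emph{its own} connectivity from the root, rounded down (Theorem~\ref{thm:orient}). To our knowledge, this was known only for graphs \cite{NW} and for a uniform requirement \cite{KL}.

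\section{Problem Setup}
Let $N=[n]\triangleq\{1,\dots,n\}$ be the set of users. The $k$ packets are vectors over a finite field $\mathbb{F}$ with $|\mathbb{F}|>n$. User $i$ knows the linear combinations of packets whose coefficient vectors lie in a subspace $U_i\subseteq\mathbb{F}^k$, where $\sum_i U_i=\mathbb{F}^k$. The instance is \emph{uncoded} if each user simply holds a subset of the packets, as in \cite{HS}. For $T\subseteq N$, let
\[
m(T)\triangleq k-\dim\sum_{i\in T}U_i .
\]
In an uncoded instance, this is the number of packets that nobody in $T$ holds. The function $m$ is nonincreasing and supermodular, and $m(N)=0$. Write $m_j\triangleq m(\{j\})$ and $D\triangleq m_1$.

Packets may be split into chunks of equal size, and rates are measured in packets. For a rate vector $\rho\in\mathbb{R}_{\geq0}^N$, write $\rho(T)\triangleq\sum_{i\in T}\rho_i$. We say that $\rho$ \emph{serves} user $j$ if
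\begin{equation}\label{eq:cut}
\rho(N\setminus T)\geq m(T),\quad\forall T\subseteq N \text{ with } j\in T.
\end{equation}
These cut-set constraints are necessary for $j$ to decode, since the users in $T$ can learn what they jointly miss only from the others. They are also sufficient (Lemma~\ref{lem:code}). For a nonempty $A\subseteq N$, let $R(A)$ be the minimum of $\rho(N)$ over all $\rho$ that serve every user in $A$, and let $G(A)\triangleq k-R(A)$.

Fix $1<n_1<\dots<n_\ell=n$, and let $N_l\triangleq[n_l]$. A \emph{schedule} is a sequence of cumulative rate vectors $\rho^{(1)}\leq\dots\leq\rho^{(\ell)}$ such that $\rho^{(l)}$ serves every user in $N_l$. Schedules correspond to the feasible points of the program in \cite[Theorem~2]{HS}. The \emph{completion time} of $N_l$ is $t_l\triangleq\rho^{(l)}(N)$, and its gain is $k-t_l$. Clearly $t_l\geq R(N_l)$. A \emph{lexicographic} schedule minimizes $t_1$, then $t_2$, and so on.

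\section{Arbitrary Problem Instances}
The results of this section allow coded side information. The first one shows that the loss in sum-rate does not accumulate.

\begin{theorem}\label{thm:rate}
For any instance and any nested groups, there is a schedule with
\[
t_l\leq\tfrac43R(N_l),\quad\forall 1\leq l\leq\ell .
\]
Its rates are rational and can be computed in polynomial time. The constant $4/3$ cannot be lowered for any $\ell\geq2$, even for uncoded instances.
\end{theorem}

Theorem~\ref{thm:rate} does not restrict the number of chunks. With $c$ chunks per packet, rounding the rates up adds at most $n/c$ to each $t_l$. The proof of the bound uses only the three properties of $m$ noted above. It therefore also applies to the cut-set program of any discrete source $(Z_1,\dots,Z_n)$, with $m(T)=H(Z_N|Z_T)$.

\begin{theorem}\label{thm:lex}
Any lexicographic schedule satisfies $t_l\leq2R(N_l)$ for all $l$. Over uncoded instances with $\ell=2$, its ratio $t_2/R(N)$ can be arbitrarily close to $2$, and its ratio $(k-t_2)/G(N)$ can be arbitrarily close to $0$.
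\end{theorem}

Thus the excess rate $t_\ell/R(N)-1$ of SGO over CDE, which was evaluated for random instances in \cite{HS}, has supremum exactly $1$. By Theorem~\ref{thm:rate}, it can be reduced to $1/3$ if the earlier groups accept the same relative excess.

\begin{theorem}\label{thm:coded}
For any instance and any nested groups, there is a schedule with $k-t_l\geq G(N_l)/\ell$ for all $l$. For any $\ell\geq2$ and $\alpha>1/\ell$, there is an instance with $\ell$ groups in which no schedule has $k-t_l\geq\alpha G(N_l)$ for all $l$. If $\alpha>1/2$, this instance can be taken to be uncoded.
\end{theorem}

\section{Uncoded Packet Distribution}
The fraction $1/\ell$ comes from time sharing. For uncoded instances, the dependence on $\ell$ disappears, and the groups need not even be known in advance.

\begin{theorem}\label{thm:gain}
For any uncoded instance, and in each of the two cases below, there is a single sequence of linear broadcasts such that, for every group $A$ with $1\in A$, all users in $A$ can decode from a prefix of sum-rate $t(A)$, where:
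\begin{enumerate}
\item[(i)] without packet splitting,
\[
k-t(A)\geq\lfloor G(A)/2\rfloor ;
\]
\item[(ii)] with two chunks per packet,
\[
t(A)\leq R(A)+\tfrac12\min\{R(A),G(A)\}.
\]
\end{enumerate}
The sequence of senders can be computed in polynomial time.
\end{theorem}

Note that $R(A)$ and $G(A)$ refer to the best protocol designed for $A$ alone, with unlimited splitting. By (ii), every $N_l$ keeps half of its gain, which is best possible by Theorem~\ref{thm:coded}. The same sequence has $t(A)\leq\frac32R(A)$. The constant $3/2$ is best possible for a sequence that does not depend on the groups (see Section~\ref{sec:gainproof}).

Theorem~\ref{thm:gain} follows from a result on hypergraphs, in which parallel hyperedges are allowed. A hyperedge \emph{crosses} a vertex set $T$ if it meets both $T$ and its complement. Let $d(T)$ be the number of such hyperedges, and let
\[
\lambda(r,v)\triangleq\min\{d(T):v\in T,\ r\notin T\}.
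\]
An \emph{orientation} chooses one vertex of each hyperedge as its \emph{tail}. A directed path may step from the tail of a hyperedge to any other vertex of that hyperedge. A hyperedge \emph{enters} $T$ if it meets $T$ and its tail is outside $T$. Let $\din(T)$ be the number of hyperedges that enter $T$.

\begin{theorem}\label{thm:orient}
Let $\mathcal H$ be a hypergraph on $[n]$, and let $q_2,\dots,q_n$ be nonnegative integers such that
\begin{equation}\label{eq:good}
d(T)\geq q_{\min T},\quad\forall\,\emptyset\neq T\subseteq[n]\setminus\{1\}.
\end{equation}
Then one can find in polynomial time:
\begin{enumerate}
\item[(i)] an orientation with $\din(T)\geq\lfloor q_{\min T}/2\rfloor$ for all such $T$;
\item[(ii)] two orientations such that, for all such $T$, at least $q_{\min T}$ hyperedges enter $T$ in at least one of the two.
\end{enumerate}
In particular, for any hypergraph and any root $r$, there is an orientation with $\lfloor\lambda(r,v)/2\rfloor$ hyperedge-disjoint directed paths from $r$ to $v$ for every vertex $v\neq r$.
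\end{theorem}

For the last assertion, number the vertices so that $r=1$ and $\lambda(1,2)\geq\dots\geq\lambda(1,n)$, and take $q_j=\lambda(1,j)$. Then \eqref{eq:good} holds, and
\begin{equation}\label{eq:q}
q_{\min T}=\max_{j\in T}\lambda(1,j).
\end{equation}
The paths are now given by (i) and Menger's theorem. The hypergraph theorem of Kir\'aly and Lau \cite{KL} follows by looking only at the vertices with $\lambda(r,v)\geq2c$.

\section{Proofs}
We first describe all achievable completion times (Lemma~\ref{lem:region}), and deduce Theorems~\ref{thm:rate}--\ref{thm:coded}. We then prove Theorem~\ref{thm:orient} and deduce Theorem~\ref{thm:gain}.

\subsection{Achievable Completion Times}
The first lemma is the usual generic coding argument (cf.\ \cite{CW,helpers}), in the form needed for several deadlines.

\begin{lemma}\label{lem:code}
Fix the number of chunks per packet and a sequence of senders, each of which broadcasts one chunk. The broadcasts can be chosen as linear combinations of the senders' initial data so that every user can decode from every prefix whose rate vector serves that user.
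\end{lemma}

\begin{proof}
By treating chunks as packets, assume that there is no splitting. By Rado's theorem \cite{Rado}, the largest dimension spanned by a choice of one vector from each of the subspaces $W_1,\dots,W_p$ is
\[
\min_{J\subseteq[p]}\Big(\dim\sum_{h\in J}W_h+p-|J|\Big).
\]
Take the shortest prefix that serves $j$, if there is one, and let $\rho$ be its rate vector. Let $W_h$ be the image in $\mathbb{F}^k/U_j$ of the subspace of the $h$th sender. Given $J$, let $T$ consist of $j$ and the senders indexed by $J$. The expression above is at least $m_j-m(T)+\rho(N\setminus T)\geq m_j$.

Hence some maximal minor of the decoding matrix of $j$ is a nonzero polynomial in the coding coefficients. It has degree at most one in each coefficient. The product of these polynomials over $j$ has degree at most $n<|\mathbb{F}|$ in each coefficient, so it is nonzero at some point.
\end{proof}

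Define
\[
\varphi_\rho(T)\triangleq\rho(T)+m(T),\qquad
\tau_j(\rho)\triangleq\max_{T\ni j}\varphi_\rho(T).
\]
Then $\varphi_\rho$ is supermodular, and $\rho$ serves $j$ if and only if $\tau_j(\rho)\leq\rho(N)$. Let $\mathbf e_1$ be the first unit vector.

\begin{lemma}\label{lem:leader}
Suppose that $x\geq0$ serves user $1$ and $x(N)=D$. If $t\geq\tau_j(x)$, then $t\geq D$, and $x+(t-D)\mathbf e_1$ serves $j$.
\end{lemma}

\begin{proof}
We have $t\geq\varphi_x(N)=D$. The vector $\rho=x+(t-D)\mathbf e_1$ has sum $t$. Let $j\in T$. If $1\in T$, then $\varphi_\rho(T)=\varphi_x(T)+t-D\leq t$. Otherwise, $\varphi_\rho(T)=\varphi_x(T)\leq t$.
\end{proof}

Let $\mathcal P$ be the polytope of all $x\in\mathbb{R}_{\geq0}^N$ with $x_1=0$, $x(N)=D$, and
\begin{equation}\label{eq:P}
\varphi_x(T)\leq\varphi_x(\{\min T\}),\quad\forall\,\emptyset\neq T\subseteq N.
\end{equation}

\begin{lemma}\label{lem:region}
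Numbers $t_1\leq\dots\leq t_\ell$ are the completion times of a schedule if and only if some $x\in\mathcal P$ satisfies
\begin{equation}\label{eq:region}
x_j+m_j\leq t_l,\quad\forall j\in N_l,\ \forall 1\leq l\leq\ell .
\end{equation}
This remains true if $n_1=1$ or $n_\ell<n$ is allowed.
\end{lemma}

\begin{proof}
For $x\in\mathcal P$, \eqref{eq:P} gives $\tau_j(x)\leq\max_{i\leq j}(x_i+m_i)$. In particular, $x$ serves user $1$. If \eqref{eq:region} holds, then the vectors $x+(t_l-D)\mathbf e_1$ form a schedule by Lemma~\ref{lem:leader}.

Conversely, take a schedule. Consider all $\rho\geq0$ with $\rho(N)=t_1$ and $\tau_i(\rho)\leq\tau_i(\rho^{(1)})$ for every $i$. They form a nonempty compact set. Choose one that minimizes $\sum_i i\rho_i$. We claim that it satisfies \eqref{eq:P}.

Suppose that \eqref{eq:P} fails for a set with minimum $j$. Among the sets with minimum $j$, let $T$ be an inclusion-minimal maximizer of $\varphi_\rho$. Then $T\neq\{j\}$. Pick $u\in T\setminus\{j\}$. Since $\varphi_\rho(T\setminus\{u\})<\varphi_\rho(T)$ and $m$ is nonincreasing, we have $\rho_u>0$.

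Moving rate from $u$ to $j$ increases $\varphi_\rho(S)$ only if $j\in S$ and $u\notin S$. For such an $S$, the set $S\cap T$ is a proper subset of $T$ with minimum $j$. Hence
\[
\varphi_\rho(S\cup T)-\varphi_\rho(S)\geq\varphi_\rho(T)-\varphi_\rho(S\cap T)>0,
\]
and so $\varphi_\rho(S)<\tau_i(\rho)$ for every $i\in S$. Therefore a sufficiently small move increases no $\tau_i$. It decreases $\sum_i i\rho_i$, a contradiction. This proves the claim.

By the claim, $t_1=\varphi_\rho(N)\leq\rho_1+D\leq\tau_1(\rho)\leq t_1$. Thus $\rho_1=t_1-D$, and $x\triangleq\rho-\rho_1\mathbf e_1$ belongs to $\mathcal P$. For $j\in N_l$,
\[
x_j+m_j\leq\tau_j(\rho)\leq\tau_j(\rho^{(1)})\leq\tau_j(\rho^{(l)})\leq t_l.\qedhere
\]
\end{proof}

We record two consequences. First, let $l(j)$ be the least $l$ with $j\in N_l$. Summing \eqref{eq:region} over $j\geq2$ shows that every schedule satisfies
\begin{equation}\label{eq:sum}
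\sum_{j=2}^n t_{l(j)}\geq\sum_{j=1}^n m_j .
\end{equation}
Second, let $R_j\triangleq R([j])$, so that $D\leq R_1\leq\dots\leq R_n$ and $m_j\leq R_j$. Lemma~\ref{lem:region}, applied to the single group $[j]$, gives a point $x^{(j)}\in\mathcal P$ with
\begin{equation}\label{eq:opt}
x^{(j)}_i+m_i\leq R_j,\quad\forall i\leq j.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rate}}
If $n=2$, then $\ell=1$ and the bound is trivial. Let $n\geq3$. By Lemma~\ref{lem:region}, it suffices to find $x\in\mathcal P$ with $x_j+m_j\leq\frac43R_j$ for all $j$. Put
\[
\varepsilon_j(x)\triangleq\max\{0,\ x_j+m_j-R_j\}.
\]
By the minimax theorem, applied to the affine functions $x_j+m_j-\frac43R_j$ on $\mathcal P$, it suffices to find, for each weight vector $\mu\geq0$, a point $x\in\mathcal P$ with
\begin{equation}\label{eq:dual}
3\sum_j\mu_j\varepsilon_j(x)\leq\sum_j\mu_jR_j .
\end{equation}

Let $a<b$ be the indices of the two largest weights, and let $\nu$ be the third largest weight. Write $\mu_a=\nu+\alpha$ and $\mu_b=\nu+\beta$, where $\alpha,\beta\geq0$. Since $\varepsilon_j(x)\leq x_j$, we have $\sum_j\varepsilon_j(x)\leq D$. Hence
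\[
\sum_j\mu_j\varepsilon_j(x)\leq\nu D+\alpha\varepsilon_a(x)+\beta\varepsilon_b(x).
\]
Let $\delta\triangleq\min\{D,R_b-R_a\}$. By \eqref{eq:opt}, the point $x^{(a)}$ has $\varepsilon_a=0$ and $\varepsilon_b\leq D$, while $x^{(b)}$ has $\varepsilon_a\leq\delta$ and $\varepsilon_b=0$. For the better of the two, the left side of \eqref{eq:dual} is at most $3\nu D+3M$, where $M\triangleq\min\{\beta D,\alpha\delta\}$.

Since every $R_j\geq D$ and $R_b\geq D+\delta$, the right side of \eqref{eq:dual} is at least $3\nu D+\alpha D+\beta(D+\delta)$. If $M=0$, we are done. Otherwise $D,\delta>0$, and
\[
\alpha D+\beta(D+\delta)\geq M\Big(\frac D\delta+1+\frac\delta D\Big)\geq3M.
\]
This proves \eqref{eq:dual}.

The constraints \eqref{eq:P} can be separated by one submodular minimization for each value of $\min T$. Thus the numbers $R_j$, and then a suitable rational $x$, can be found in polynomial time by the ellipsoid method \cite{GLS}.

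For tightness, take three users and four packets $y_1,\dots,y_4$. User $1$ misses only $y_1$, user $2$ misses only $y_2$, and user $3$ misses only $y_3$ and $y_4$. Let $N_1=\{1,2\}$. Then $R(N_1)=1$, since user $3$ can send $y_1+y_2$. Also $R(N)=2$, since user $1$ can send $y_2+y_3$ and user $2$ can send $y_1+y_4$. By \eqref{eq:sum}, $t_1+t_2\geq4=\frac43(R(N_1)+R(N))$. For $\ell>2$, append one user without packets for each further round. Such users do not affect the first two groups: any $T$ in \eqref{eq:cut} can be enlarged to contain them without changing $m(T)$. \qed

\subsection{Proof of Theorem~\ref{thm:coded}}
Every $x\in\mathcal P$ satisfies $x_j+m_j\leq k$. This is clear for $j=1$. For $j>1$, \eqref{eq:P} and supermodularity give $x_j\leq m_1-m(\{1,j\})\leq k-m_j$. Hence the average of $x^{(n_1)},\dots,x^{(n_\ell)}$ satisfies \eqref{eq:region} with $t_l=k-G(N_l)/\ell$.

For the converse, fix an integer $h\geq2$. Let the layers $L_a\triangleq N_a\setminus N_{a-1}$, with $N_0\triangleq\emptyset$, have sizes $h^a$, and put $W\triangleq\prod_a|L_a|$. For each tuple in $L_1\times\dots\times L_\ell$, create $\ell-1$ new packets. Give the $a$th packet to the $a$th member of the tuple for $a<\ell$, and give their sum to the last member. Then $k=(\ell-1)W$, and a user $j\in L_a$ holds $w_j\triangleq W/|L_a|$ independent combinations. Any $\ell-1$ of the $\ell$ combinations of a tuple are independent. Thus, with $p_a\triangleq|T\cap L_a|/|L_a|$,
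\[
m(T)=k-w(T)+W\prod_a p_a .
\]
Since $w(N)-k=W$, \eqref{eq:sum} becomes
\begin{equation}\label{eq:budget}
(h-1)(k-t_1)+\sum_{l=2}^\ell h^l(k-t_l)\leq W.
\end{equation}

We next show that
\begin{equation}\label{eq:Glow}
G(N_l)\geq W/n_l,\quad\forall 1\leq l\leq\ell .
\end{equation}
Fix $l$ and any $b\neq l$. Put $\kappa\triangleq W/n_l$ and
\[
\rho_j\triangleq w_j-\kappa\mathbf 1_{\{j\in N_l\}}-\frac{\kappa}{|L_b|}\mathbf 1_{\{j\in L_b\}}.
\]
Then $\rho(N)=k-\kappa$. For a set $T$ that meets $N_l$, the constraint \eqref{eq:cut} reads
\begin{equation}\label{eq:check}
|T\cap N_l|+p_b\geq1+n_l\prod_a p_a .
\end{equation}
This is clear if some $p_a=0$. Otherwise, let $n'\triangleq|N_l\setminus L_b|$ and $u\triangleq|T\cap(N_l\setminus L_b)|\geq1$. Since $u/n'$ is a weighted average of numbers $p_a$ with $a\neq b$,
\[
n_l\prod_a p_a\leq n_lp_b\frac u{n'}\leq p_bu+p_b(n_l-n').
\]
Also $|T\cap N_l|=u+p_b(n_l-n')$. So \eqref{eq:check} follows from $(u-1)(1-p_b)\geq0$. The constraint for $T=N\setminus\{j\}$ shows that $\rho_j\geq0$. This proves \eqref{eq:Glow}.

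If $k-t_l\geq\alpha G(N_l)$ for all $l$, then \eqref{eq:budget} and \eqref{eq:Glow} give
\[
\alpha\Big(\frac{h-1}{n_1}+\sum_{l=2}^\ell\frac{h^l}{n_l}\Big)\leq1.
\]
The expression in parentheses tends to $\ell$ as $h\to\infty$, which rules out any fixed $\alpha>1/\ell$. For two layers the instance is uncoded. Inserting further groups between $N_1$ and $N$ then gives the last assertion for every $\ell\geq2$. \qed

\subsection{Proof of Theorem~\ref{thm:lex}}
Take a lexicographic schedule and a point $x$ as in Lemma~\ref{lem:region}. The times $\max_{j\in N_l}(x_j+m_j)\leq t_l$ are achievable, so they equal $t_l$. Since $x_j\leq D\leq R(N_l)$ and $m_j\leq R(N_l)$ for $j\in N_l$, we get $t_l\leq2R(N_l)$.

Let $k=n\geq3$, let user $i$ miss only the $i$th packet, and let $N_1=[n-1]$. Then $t_1=1$, since user $n$ can send the sum of its packets. By \eqref{eq:sum}, $t_2\geq2$. On the other hand, the rates $\rho_i=1/(n-1)$ serve everyone. Hence $t_2/R(N)\geq2-2/n$.

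Finally, take the two-layer instance of the preceding proof. By \eqref{eq:Glow}, the lexicographic schedule has $k-t_1\geq h^2$. Then \eqref{eq:budget} gives $k-t_2\leq1$, whereas $G(N)\geq h^2/(h+1)$. \qed

\subsection{Proof of Theorem~\ref{thm:orient}}
The proof has three parts. We remove the vertices from last to first (Lemma~\ref{lem:split}), record the removals in a forest (Lemma~\ref{lem:forest}), and orient the forest along a decomposition into paths. We assume that every hyperedge of $\mathcal H$ has at least two vertices, since the others cross no set.

Call a hypergraph on $[s]$ \emph{good} if it satisfies \eqref{eq:good} with $s$ in place of $n$. Empty and one-element hyperedges may arise in the intermediate hypergraphs, and they are harmless. The following lemma is the hypergraph splitting-off theorem of \cite{BCKK}, adapted to the requirement \eqref{eq:good}. The uncrossing technique is known (see also \cite{BK,CK}), and we include the proof for completeness.

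\begin{lemma}\label{lem:split}
Take a good hypergraph on $[s]$, $s\geq2$. The hyperedges containing $s$ can be partitioned into classes such that any two members of a class meet only in $s$, and replacing each class by its union with $s$ removed gives a good hypergraph on $[s-1]$.
\end{lemma}

\begin{proof}
Let $V\triangleq[s-1]$. Put $Q(\emptyset)=Q(V)=0$, and $Q(Y)=Q(V\setminus Y)=q_{\min Y}$ for $\emptyset\neq Y\subseteq V\setminus\{1\}$. Since $d(Y)=d((V\setminus Y)\cup\{s\})$, goodness implies
\begin{equation}\label{eq:cover}
d(Y)\geq Q(Y),\quad\forall Y\subseteq V.
\end{equation}
Call $Y\subseteq V$ \emph{tight} if equality holds. For any $Y,Z\subseteq V$, at least one of the following is true:
\begin{align}
Q(Y)+Q(Z)&=Q(Y\cap Z)+Q(Y\cup Z),\label{eq:sub}\\
Q(Y)+Q(Z)&=Q(Y\setminus Z)+Q(Z\setminus Y).\label{eq:posi}
\end{align}
Indeed, complementing one of the two sets in $V$ interchanges the two statements, so we may assume that $1\notin Y\cup Z$. We may also assume that both sets are nonempty and that $\min Y\leq\min Z$. Then \eqref{eq:sub} holds if $\min Z\in Y$, and \eqref{eq:posi} holds otherwise.

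We use two operations: \emph{trim} a hyperedge by deleting $s$ from it, or \emph{merge} two hyperedges with $e\cap f=\{s\}$ into $e\cup f$. Each reduces the number of hyperedges containing $s$. It suffices to show that, as long as some hyperedge $e$ contains $s$, one of the operations preserves \eqref{eq:cover}.

Suppose that trimming $e$ violates \eqref{eq:cover}. Then $e\setminus\{s\}$ is nonempty and lies in a tight set. Let $Y$ be a maximal such tight set. We have
\[
d(Y\cup\{s\})=d(V\setminus Y)\geq Q(Y)=d(Y),
\]
and $e$ crosses $Y$ but not $Y\cup\{s\}$. Hence some hyperedge $f$ crosses $Y\cup\{s\}$ but not $Y$. It follows that $s\in f$ and $f\cap Y=\emptyset$, so $e\cap f=\{s\}$.

Merging $e$ and $f$ lowers $d(Z)$, for $Z\subseteq V$, only if both hyperedges meet $Z$, and then by one. Suppose that such a $Z$ is tight. If \eqref{eq:sub} holds, then $Y\cup Z$ is tight by the submodularity of $d$. It is larger than $Y$ because it meets $f$, a contradiction.

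Suppose that \eqref{eq:posi} holds. The inequality $d(Y)+d(Z)\geq d(Y\setminus Z)+d(Z\setminus Y)$ holds for the contribution of each hyperedge separately. It is strict for $e$, which crosses both $Y$ and $Z$ and is disjoint from $Z\setminus Y$. Together with \eqref{eq:posi}, this contradicts \eqref{eq:cover}. So the merge preserves \eqref{eq:cover}.
\end{proof}

We now consider forests whose nodes are the hyperedges of $\mathcal H$ together with some \emph{copies} of vertices. The \emph{label} of a copy is the vertex that it represents. The \emph{$s$-pieces} of such a forest are the components that remain after all copies with labels at most $s$ are deleted.

\begin{lemma}\label{lem:forest}
There is such a forest $F$ with the following properties.
\begin{enumerate}
\item[(a)] Every edge of $F$ joins a hyperedge to a copy. The neighbors of a hyperedge $e$ are exactly one copy of each vertex of $e$.
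\item[(b)] For every $s$, at most one edge joins a given $s$-piece to the copies of $s$.
\item[(c)] For every $s\geq2$, at least $q_s$ of the $s$-pieces are adjacent both to a copy of $s$ and to a copy with a smaller label.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct forests $F_n,\dots,F_0$, where $F_s$ contains the copies with labels greater than $s$. The forest $F_n$ consists of the hyperedges as isolated nodes. We maintain the following invariant for $s\geq1$. Within each component $K$ of $F_s$, the sets $e\cap[s]$, for the hyperedges $e$ in $K$, are pairwise disjoint. Moreover, their unions $f(K)$, one for each component, form a good hypergraph $\mathcal H_s$ on $[s]$.

To construct $F_{s-1}$, partition the components $K$ with $s\in f(K)$ into classes by applying Lemma~\ref{lem:split} to $\mathcal H_s$. For $s=1$, use classes of size one. For each class, add a copy of $s$, and join it to the unique hyperedge containing $s$ in each component of the class. This creates no cycle, and Lemma~\ref{lem:split} preserves the invariant.

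Let $F\triangleq F_0$. Property (a) is immediate. The $s$-pieces are the components of $F_s$. For $u\leq s$, such a component $K$ sends exactly one edge to the copies of $u$ if $u\in f(K)$, and none otherwise. This gives (b). Property (c) is the inequality $d(\{s\})\geq q_s$ in $\mathcal H_s$.
\end{proof}

\emph{Strands.} Order the copies by label, breaking ties arbitrarily, and denote this order by $\prec$. Root each tree of $F$ at its first copy. Every hyperedge has a child, so every subtree contains a copy. For a node $z$, let $o(z)$ be the first copy in the subtree rooted at $z$, including $z$ itself. If $p$ is the parent of $z$, then $o(p)\preceq o(z)$.

Give the edge from $z$ to its parent the color $o(z)$. The edges of a color $w$, if there are any, form a path that starts at $w$ and runs upward, i.e., toward the root. Call these paths \emph{strands}. They partition the edges of $F$. A hyperedge $e$ is an interior node of the strand of color $o(e)$, and it is the upper end of every other strand that contains it.

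\emph{Useful edges.} Let $ev$ be an edge of $F$, where $e$ is a hyperedge and $v$ is a copy. A \emph{witness} for $ev$ is a path in $F$ that starts at a copy $u\prec v$ and ends with $e,v$. Call $ev$ \emph{useful} if it has a witness. If $e$ is the parent of $v$, then the path from the root is a witness. If $e$ is a child of $v$, then $ev$ is useful exactly when $o(e)\prec v$, and in this case the strand from $o(e)$ up to $v$ is a witness. In particular, both edges of a strand at an interior copy are useful. By (c), there are at least $q_s$ useful edges at the copies of $s$.

\begin{lemma}\label{lem:count}
Let $T\subseteq[n]\setminus\{1\}$ have minimum $s$. Take witnesses for $p$ distinct useful edges at copies of $s$. Then one can select $p$ distinct hyperedges, one on each witness, such that each meets $T$ and is preceded on its witness by a copy whose label is outside $T$.
\end{lemma}

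\begin{proof}
Consider a witness ending at $v$, and let $u$ be the last copy on it before $v$ with label at most $s$. The nodes strictly between $u$ and $v$ lie in one $s$-piece. By (b), the label of $u$ is not $s$, so it is outside $T$. The label of $v$ is in $T$. Hence some hyperedge between $u$ and $v$ is preceded by a label outside $T$ and followed by a label in $T$. By (b) again, distinct useful edges at copies of $s$ give distinct $s$-pieces, and therefore distinct hyperedges.
\end{proof}

\emph{Proof of (i).} Call a strand \emph{free} if its upper end is a copy and its top edge is useful. Direct all other strands downward.

Form an auxiliary multigraph on $[n]$, with loops allowed, by joining the labels of the two ends of each free strand. Orient it so that every in-degree is at least half of the degree, rounded down. (Join the vertices of odd degree to a new vertex, and follow an Euler tour in each component.) Make each free strand a directed path, in the direction of its auxiliary edge.

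A strand whose upper end is a hyperedge is not free, so it is directed away from that hyperedge. Thus every hyperedge $e$ has exactly one incoming edge, which lies on the strand of color $o(e)$. Let the tail of $e$ be the label of the copy from which this edge comes.

The useful edges at the copies of $s$ are of three kinds.
\begin{itemize}
\item Those at interior nodes of strands come in pairs, and one edge of each pair is directed into the copy.
\item Those at lower ends of strands that are not free are all directed into the copy.
\item Of those at ends of free strands, at least half, rounded down, are directed into the copy.
\end{itemize}
Hence at least $\lfloor q_s/2\rfloor$ useful edges are directed into copies of $s$. By Lemma~\ref{lem:count}, it remains to show that each of them has a witness that is a directed path.

We claim that every node $z$ can be reached by a directed path, possibly of length zero, from some copy $u\preceq o(z)$. Use induction on the depth of $z$. The claim is trivial for a root. If the edge from $z$ to its parent $p$ is directed upward, then its strand leads from $o(z)$ to $z$. If it is directed downward, extend the path to $p$ by this edge, and use $o(p)\preceq o(z)$.

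Now let a useful edge be directed from $e$ to $v$. Whether $e$ is the parent or a child of $v$, we have $o(e)\preceq v$. By the claim, there is a directed path to $e$ from a copy $u\preceq v$. It avoids $v$, since an oriented forest has no directed cycle. So $u\prec v$, and appending $v$ gives a directed witness. This proves (i).

\emph{Proof of (ii).} Let the first tail of $e$ be the label of its parent. Let the second tail be the label of its child on the strand of color $o(e)$. As noted above, every useful edge has a witness that either descends from the root or ascends along one strand. A witness of the first type reaches each of its hyperedges from the first tail. A witness of the second type reaches each of them from the second tail. Applying Lemma~\ref{lem:count} to $q_s$ useful edges proves (ii).

Finally, \eqref{eq:cover} states that, for $2\leq j<s$, the minimum cut between $j$ and $[j-1]$ has size at least $q_j$. So each candidate operation in Lemma~\ref{lem:split} can be tested by maximum-flow computations. All other steps clearly take polynomial time. \qed

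\subsection{Proof of Theorem~\ref{thm:gain}}\label{sec:gainproof}
Let $\mathcal H$ have one hyperedge for each packet, consisting of the users who hold it. Write $\lambda_j\triangleq\lambda(1,j)$. Let $1,j\in A$ with $j\neq1$, and let $T$ contain $j$ but not $1$. Adding \eqref{eq:cut} for $T$ and for $N\setminus T$ gives
\[
R(A)\geq m(T)+m(N\setminus T)=k-d(T).
\]
Hence
\begin{equation}\label{eq:Gup}
G(A)\leq\lambda_j,\quad\forall j\in A\setminus\{1\}.
\end{equation}

Given an orientation, first move the tail of every hyperedge containing $1$ to the vertex $1$. A hyperedge that entered a set $T\not\ni1$ still does so. Let $x_1=0$, and for $j\neq1$ let $x_j$ be the number of hyperedges with tail $j$. Then $x(N)=D$. If $1\in T$, then $x(T)$ and $m(T)$ count disjoint sets of packets that user $1$ misses, so $\varphi_x(T)\leq D$. Thus $x$ serves user $1$. If $1\notin T$, then
\[
\varphi_x(T)=k-\din(T).
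\]

Let each user $j\neq1$ send at rate $x_j$, and then let user $1$ send at rate $k-D$. By Lemmas~\ref{lem:code} and~\ref{lem:leader}, the broadcasts can be chosen so that every user $j$ decodes by time $\tau_j(x)$. The same holds, with two chunks per packet, if $x$ is the average of the vectors of two orientations. Since $D\leq R(A)$, it remains to bound $\varphi_x(T)$ for the sets $T\not\ni1$ that contain some $j\in A$.

For (i), use Theorem~\ref{thm:orient}(i) with the numbering and requirements of \eqref{eq:q}. By \eqref{eq:Gup},
\[
\varphi_x(T)\leq k-\lfloor\lambda_j/2\rfloor\leq k-\lfloor G(A)/2\rfloor .
\]

For (ii), average the vectors of the two orientations in Theorem~\ref{thm:orient}(ii). Choose $\lambda_j$ hyperedges that enter $T$ in at least one of them. Those containing $1$ enter $T$ in both, and at most $\min\{\lambda_j,D\}$ of them do not contain $1$. Therefore
\begin{align*}
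\varphi_x(T)&\leq k-\lambda_j+\tfrac12\min\{\lambda_j,D\}\\
&\leq k-G(A)+\tfrac12\min\{G(A),R(A)\}.
\end{align*}
The second step uses \eqref{eq:Gup}, the bound $D\leq R(A)$, and the fact that the first expression decreases in $\lambda_j$. \qed

To see that the factor $3/2$ in the sum-rate cannot be improved here, take $n=k=3$, and let user $i$ miss only the $i$th packet. Then $R(\{1,2\})=R(\{1,3\})=1$. Given any sequence of broadcasts, assume by symmetry that $\{1,2\}$ finishes no later than $\{1,3\}$. By \eqref{eq:sum}, their completion times add up to at least $3$.

\end{document}
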